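# The Minimax Internal Regret in On-line Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stoltz and Lugosi (2005) defined the internal regret of an investment strategy on $N$ assets and showed that their generalized buy-and-hold strategy keeps it below $\ln N(N-1)$ at all times. This paper proves the converse. For deterministic strategies and an unlimited horizon, the minimax internal regret is at least $\ln N(N-1)-7/(N-5)$ for every $N\ge 6$. It is exactly $\ln N(N-1)$ once $N$ exceeds a (very large) absolute constant. Both statements hold however narrow the interval to which the price relatives are confined. More generally, regret bounds that are spread evenly enough over the assets are achievable if and only if they satisfy Kraft's inequality. The method also determines, to within $2\ln N$, the minimax regret against all maps from assets to assets. Finally, for $N\ge3$, no deterministic strategy keeps both its internal regret and its volume of trade sublinear in all markets.

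## 1. Introduction

The external regret of sequential investment is known exactly. Competing with the best of $N$ stocks costs $\ln N$, and Ordentlich and Cover (1998) computed the cost of competing with the constantly rebalanced portfolios of Cover (1991). Stoltz and Lugosi (2005) brought to this problem the internal regret of Foster and Vohra (1999). Here the investor is compared with the $N(N-1)$ strategies that copy his portfolios but place in asset $j$ whatever he places in asset $i$. Their generalized buy-and-hold strategy (GBH) plays a fixed point of a mixture of these modifications, and its internal regret is at most $\ln N(N-1)$. We know of no matching lower bound, even for the order of magnitude.

The classical converses for mixtures, such as those of Shtarkov (1987) and Vovk (1998), concern competitors that do not depend on the learner. Internal regret is different, because the investor controls his competitors. By holding none of asset $i$ he makes $N-1$ of them coincide with himself. This control can be very valuable. Example 1 below gives $2(N-1)$ modifications, connecting all the assets, against which the regret can be kept below $\ln 2$.

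We show that against all pairs it is worth almost nothing, and for large $N$ exactly nothing. Our results concern deterministic strategies and the worst case over all horizons, in any market whose price relatives range over an interval of positive length. For $N\ge6$, GBH is within $7/(N-5)$ of the minimax value. For the 36 stocks used in the experiments of Stoltz and Lugosi, that value lies between $6.98$ and $7.14$. For $N\ge2\cdot10^{36}$, a threshold we have not tried to optimize, GBH is exactly minimax. Moreover, every strategy with the same guarantee must then copy GBH as long as the weights of GBH remain spread out.

Earlier lower bounds for internal and swap regret deal with linear losses and give orders of growth in the horizon, see Stoltz (2005), Blum and Mansour (2007), Ito (2020), and Anagnostides, Farina, Fishelson, Luo, and Schneider (2026). Our argument is of a different kind. We attach to each prior on the modifications a *deficit*, which measures how much any strategy can gain over the mixture bound. The deficit is convex in certain directions, and we move along these directions until the prior becomes a point mass.

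Several ingredients come from elsewhere. That small regret forces approximate fixed points was observed by Hazan and Kale (2007). Convexity along restricted directions is in the spirit of Aumann and Hart (1986). The Markov chain tree theorem was used to control fixed points by Chen and Peng (2020). The walks of Section 5 borrow from Beck and Fiala (1981) and from the balancing games of Spencer (1977).

Section 2 defines the minimax problem, and Section 3 develops the method for any finite family of linear modifications. The explicit bound is proved in Section 4 and the exact result in Section 5. Section 6 treats arbitrary maps between assets and the volume of trade.

## 2. Sequential portfolio selection: the minimax problem

Let $\mathcal X$ be the probability simplex in $\mathbb R^N$. In period $t$ a strategy chooses a portfolio $P_t\in\mathcal X$ as a function of the past market vectors, and its wealth is multiplied by $P_t\cdot x_t$. The market vectors lie in $[m,M]^N$, where $0<m<M$ are arbitrary. Only ratios matter, so we assume $m<1<M$. We write $\mathbf 1=(1,\dots,1)$, $e_i$ for the unit vectors, and $\|\cdot\|$ for the Euclidean norm.

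Let $\mathcal A$ be a finite family of column-stochastic matrices. For $A\in\mathcal A$ put

$$r_A(P,x)=\ln\frac{AP\cdot x}{P\cdot x},\qquad R_{A,n}=\sum_{t=1}^n r_A(P_t,x_t).$$

The *minimax regret* against $\mathcal A$ is

$$V(\mathcal A)=\lim_{n\to\infty}\ \inf_{\text{strategies}}\ \sup_{x_1,\dots,x_n}\ \max_{A\in\mathcal A}R_{A,n}.$$

The sequence is nondecreasing because $r_A(P,\mathbf 1)=0$. The strategy is allowed to depend on $n$. Internal regret corresponds to the family $\mathcal I_N$ of the maps $P\mapsto P+P_i(e_j-e_i)$, which we index by the pairs $(i,j)$, $i\ne j$.

A *weight vector* is an element $\lambda$ of $\mathbb R_+^{\mathcal A}$. It is a *prior* if its total weight $|\lambda|$ is 1. We say that $\lambda$ *induces* $P$ if $\sum_A\lambda_A(AP-P)=0$. This means that $P$ is stationary for the Markov chain that jumps from $i$ to $j\ne i$ at rate $\sum_A\lambda_AA_{ji}$. The pairs $(i,j)$ with positive rate are the *arcs* of $\lambda$. An induced portfolio always exists. It is unique if and only if some asset can be reached along arcs from all the others.

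Given a positive prior $\mu$, the GBH strategy plays in period $t+1$ a portfolio induced by the weights $\mu_Ae^{R_{A,t}}$. The sum of these weights then stays equal to 1, so

$$R_{A,n}\le\ln(1/\mu_A)\qquad\text{for all }A\text{ and }n.\tag{1}$$

This is the argument of Stoltz and Lugosi (2005, Theorem 6), and it gives $V(\mathcal A)\le\ln|\mathcal A|$. It holds for all positive market vectors, so the values obtained below apply to that larger class of markets as well.

*Example 1. (The mixture bound can be far from optimal.)* Fix a tree on the $N$ assets, and let $\mathcal A$ consist of $(i,j)$ and $(j,i)$ for each edge $\{i,j\}$. A tree has no cycles, so in each period there is a positive portfolio $P$ with $P_ie^{R_{(i,j),t}}=P_je^{R_{(j,i),t}}$ on every edge. Playing it keeps each sum $e^{R_{(i,j),t}}+e^{R_{(j,i),t}}$ equal to 2. Hence $V(\mathcal A)\le\ln2$, although $|\mathcal A|=2(N-1)$.

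## 3. A general way to prove lower bounds

### 3.1. The deficit of a prior

Call a vector $R\in\mathbb R^{\mathcal A}$ *safe* if, for every $n$ and $\delta>0$, some strategy guarantees $R_A+R_{A,n}\le\delta$ for all $A$ and all markets. Safe vectors are nonpositive, and the constant vector $-V(\mathcal A)$ is safe.

Every safe $R$ has a *safe move*, that is, a portfolio $P$ such that $R+r(P,x)$ is safe for all $x$. To see this, take for each $n$ a strategy achieving $\delta=1/n$. It also achieves this bound at all earlier times, since a market may be padded with $\mathbf 1$. By continuity of $r$, any limit point of the first portfolios of these strategies is a safe move.

For a weight vector $\lambda$ define

$$G(\lambda)=\inf_{R\text{ safe}}\,(-\lambda\cdot R),\qquad H(\lambda)=\sum_A\lambda_A\ln\frac{|\lambda|}{\lambda_A},\qquad D(\lambda)=H(\lambda)-G(\lambda).$$

We call $D$ the *deficit*. For every prior $\mu$,

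$$V(\mathcal A)\ge G(\mu)=H(\mu)-D(\mu).\tag{2}$$

By (1), the vector $(\ln\mu_A)$ is safe for every positive prior $\mu$. Thus $0\le G\le H$. In particular $D\ge0$, and $D$ vanishes at point masses.

The function $D$ is continuous on $\mathbb R_+^{\mathcal A}$. Indeed, $G$ is upper semicontinuous as an infimum of linear functions. It is also monotone and homogeneous. Since $\lambda'\ge(1-\delta)\lambda$ for all $\lambda'$ close enough to $\lambda$, it is lower semicontinuous too.

A *direction* at $\lambda$ is a vector $\nu$ with zero sum that vanishes wherever $\lambda$ does. We write

$$D''(\lambda;\nu)=\liminf_{h\to0}\frac{D(\lambda+h\nu)+D(\lambda-h\nu)-2D(\lambda)}{h^2}.$$

We shall use Schwarz's criterion: a continuous function on an interval is convex if this lower second derivative is nonnegative at all interior points. (Otherwise, adding an affine function and a small positive multiple of $t^2$ would produce an interior maximum.)

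**Lemma 1.** *Suppose that $\lambda$ induces a unique portfolio $P$. Let $u\in\mathbb R^N$ and*
$$a_A=(AP-P)\cdot u=\sum_{i\ne j}A_{ji}P_i(u_j-u_i).$$
*Then for every direction $\nu$ at $\lambda$,*
$$D''(\lambda;\nu)\ge-\sum_{A:\lambda_A>0}\frac{(\nu_A-\lambda_Aa_A)^2}{\lambda_A}.$$

*Proof.* Take safe vectors $R^k$ with $-\lambda\cdot R^k\to G(\lambda)$. Passing to a subsequence, assume that their safe moves $P^k$ converge to some $P'$. For every weight vector $\lambda'$ and every $x$,

$$G(\lambda')\le-\lambda'\cdot\big(R^k+r(P^k,x)\big).\tag{3}$$

With $\lambda'=\lambda$ this gives $\lambda\cdot r(P',x)\le0$ for all $x$. Equality holds at the interior point $x=\mathbf 1$, so the gradient there, which is $\sum_A\lambda_A(AP'-P')$, vanishes. Hence $P'=P$.

Adding a constant to $u$, we may assume $P\cdot u=0$, so that $r_A(P,\mathbf 1\pm hu)=\ln(1\pm ha_A)$. For small $h$, apply (3) with $\lambda'=\lambda\pm h\nu$ and $x=\mathbf 1\pm hu$, and add the two inequalities. The terms $\nu\cdot R^k$ cancel. Letting $k\to\infty$,

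$$G(\lambda+h\nu)+G(\lambda-h\nu)-2G(\lambda)\le-h^2\sum_A\big(2\nu_Aa_A-\lambda_Aa_A^2\big)+o(h^2).$$

The corresponding difference for $H$ is $-h^2\sum_A\nu_A^2/\lambda_A+o(h^2)$. Subtracting gives the claim. ∎

### 3.2. Free directions

Lemma 1 says that $D$ is convex in the directions in which the market can move the weights of GBH. More directions become available if we add a very small weight on other modifications. This barely changes $D$, but it can change the induced portfolio completely.

**Definition.** A vector $\nu$ is *free* at a prior $\mu$ if there are a weight vector $\rho$, a sequence $\varepsilon\downarrow0$, and vectors $u^\varepsilon\in\mathbb R^N$ such that

1. $\mu+\varepsilon\rho$ induces a unique portfolio $P^\varepsilon$;
2. $u_i^\varepsilon=u_j^\varepsilon$ for every arc $(i,j)$ of $\rho$;
3. $P_i^\varepsilon(u_j^\varepsilon-u_i^\varepsilon)$ has a finite limit $a_{ij}$ for every arc of $\mu$, and $\nu_A=\mu_A\sum_{i\ne j}A_{ji}a_{ij}$.

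By stationarity of $P^\varepsilon$, a free vector has zero sum, so it is a direction at $\mu$. When checking the definition we may leave $P^\varepsilon$ unnormalized, since the normalizing constant can be absorbed in $u^\varepsilon$.

**Lemma 2.** *If $\nu'$ is free at $\mu$ and $\nu$ is any direction at $\mu$, then*
$$D''(\mu;\nu)\ge-\sum_{A:\mu_A>0}\frac{(\nu_A-\nu'_A)^2}{\mu_A}.$$

*Proof.* Denote the sum by $K$. Fix a small $s>0$ and let $\lambda_t=\mu+t\nu+\varepsilon\rho$ for $|t|\le s$. Each rate of $\lambda_t$ is that of $\lambda_0$ times $1+O(s)$. Here and below the constants do not depend on $\varepsilon$ or $t$.

By the Markov chain tree theorem (see Anantharam and Tsoucas, 1989), a unique stationary distribution gives to $i$ a mass proportional to the sum, over spanning trees directed towards $i$, of the product of their rates. Therefore $\lambda_t$ induces a unique portfolio, whose components are $P_i^\varepsilon(1+O(s))$.

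Apply Lemma 1 at $\lambda_t$ with $u=u^\varepsilon$. If $\rho_A>0$ then $a_A=0$, so only the matrices with $\mu_A>0$ contribute. For these, $a_A=\nu_A'/\mu_A+O(s)+o(1)$ as $\varepsilon\to0$. Thus $D''(\lambda_t;\nu)\ge-K-O(s)-o(1)$, uniformly in $t$. By Schwarz's criterion,

$$D(\lambda_s)+D(\lambda_{-s})-2D(\lambda_0)\ge-s^2\big(K+O(s)+o(1)\big).$$

Let $\varepsilon\to0$, using the continuity of $D$, and then let $s\to0$. ∎

Let $\mathcal K$ be a compact set of priors. A point $\mu\in\mathcal K$ is *terminal* if there is no nonzero free $\nu$ at $\mu$ such that $\mu\pm s\nu\in\mathcal K$ for all small $s$. We say that $\mu$ *reduces* to a class of priors if $D(\mu)$ is at most the supremum of $D$ over that class.

**Lemma 3.** *Every point of $\mathcal K$ reduces to the terminal points of $\mathcal K$. In particular, if the direction of a segment is free at all its interior points, then these points reduce to its endpoints.*

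*Proof.* Let $\delta>0$. By Lemma 2, $D(\mu)+\delta\|\mu\|^2$ has a positive lower second derivative in every nonzero free direction. Its maximizer over $\mathcal K$ is therefore terminal. Let $\delta\to0$. ∎

*Remark.* Suppose that every prior induces a unique portfolio and that no portfolio is fixed by two members of $\mathcal A$. Taking $\rho=0$ shows that only the point masses are terminal in the set of all priors, so $V(\mathcal A)=\ln|\mathcal A|$. This covers the regret against the best stock, as well as generic finite families of matrices. The family $\mathcal I_N$ is at the other extreme, since each $e_i$ is fixed by $(N-1)^2$ of its members.

## 4. An explicit lower bound on the internal regret

In this section and the next, $\mathcal A=\mathcal I_N$. A prior is then a weighted directed graph on the assets, and condition 3 reads $\nu_{ij}=\mu_{ij}a_{ij}$. Put $d_i=\sum_j\mu_{ij}$ and $c_j=\sum_i\mu_{ij}$. An asset is a *tail* if $d_i>0$ and a *head* if $c_i>0$. The prior is *bipartite* if no asset is both. For a set $X$ of arcs, $\widehat X$ denotes $\mu$ conditioned on $X$.

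For bipartite priors we can prescribe how the investor distributes his capital among the tails.

**Lemma 4.** *Let $\mu$ be bipartite. Give each tail a number $p_i\ge0$, and call $p_i\mu_{ij}$ the flow on the arc $(i,j)$. Partition the assets into groups $\Gamma_0,\dots,\Gamma_k$, $k\ge1$. Suppose that all flow between different groups starts or ends in $\Gamma_0$. Suppose also that, for each $l\ge1$, the flows from $\Gamma_0$ to $\Gamma_l$ and from $\Gamma_l$ to $\Gamma_0$ have the same total $\tau_l>0$. Let $f_l^+$ and $f_l^-$ be these two flows divided by $\tau_l$. Then $\sum_lz_l(f_l^+-f_l^-)$ is free for all real $z_1,\dots,z_k$.*

*Proof.* Call an asset active if it sends or receives flow. In each group, the flow sent by the tails equals the flow received by the heads, and it is positive.

Let $\rho$ join each active head to the active tails of its group, with weights that sum to 1 and are proportional to $p_id_i$. Let $\rho$ also join each inactive asset to an active asset of its group. Put $P_i^\varepsilon=p_i$ on tails, $P^\varepsilon_j=\varepsilon^{-1}\sum_ip_i\mu_{ij}$ on heads, and zero elsewhere. This vector is stationary for $\mu+\varepsilon\rho$.

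The active assets form the connected support of a circulation, so they are strongly connected. All other assets lead to them, and the stationary distribution is therefore unique. Take $u^\varepsilon=z_l/\tau_l$ on $\Gamma_l$ and $u^\varepsilon=0$ on $\Gamma_0$. ∎

In applications we list only $\Gamma_1,\dots,\Gamma_k$, and $p_i=0$ unless stated otherwise.

**Theorem 1.** *For every $N\ge6$, with $k=\lfloor N/2\rfloor$,*
$$\ln N(N-1)\ \ge\ V(\mathcal I_N)\ \ge\ \ln\big(4k(k-1)\big)-\frac2{k-2}\ \ge\ \ln N(N-1)-\frac7{N-5}.$$

*Proof.* The first inequality is (1). The last follows from $\ln(1+s)\le s$, treating even and odd $N$ separately.

Group $2k$ of the assets into $k$ couples, and let $\mu$ be uniform on the $4k(k-1)$ arcs joining different couples. By (2) it suffices to prove $D(\mu)\le2/(k-2)$.

We first make $\mu$ bipartite. Consider the priors
$$\mu_{ij}=\frac{y_i(2-y_j)}{4k(k-1)}\qquad(i,j\text{ in different couples}),$$
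where $y\ge0$ sums to 2 on each couple. We start from $y=\mathbf 1$ and treat the couples one at a time. Suppose that the couples already treated have values $\{0,2\}$, that the current couple $\{v,v'\}$ has values $(t,2-t)$ with $0<t<2$, and that the others have values $(1,1)$. The prior is affine in $t$.

Let $\rho$ join, with weight 1, each asset with $y_i=0$ to its partner. If $N$ is odd, let it also join the leftover asset to an asset outside the current couple. Put
$$P^\varepsilon_i=\frac{2-y_i}{y_i}\ \text{ if }0<y_i<2,\qquad P_i^\varepsilon=1\ \text{ if }y_i=2,\qquad P_i^\varepsilon=\frac1{k\varepsilon}\ \text{ if }y_i=0,$$
and zero on the leftover asset. On each couple $\sum y_iP_i^\varepsilon=2$. Along the arcs of $\mu$, asset $i$ therefore receives $(2-y_i)/(2k)$ and sends $y_iP_i^\varepsilon/(2k)$. It follows that $P^\varepsilon$ is stationary. It is unique because the $2k$ coupled assets are strongly connected.

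Take $u_v=-1/(2-y_v)$, $u_{v'}=1/(2-y_{v'})$, and $u=0$ elsewhere. Every tail outside the current couple has $P_i^\varepsilon=1$, so $\mu_{ij}P_i^\varepsilon(u_j-u_i)=\partial\mu_{ij}/\partial t$. This direction is thus free, and Lemma 3 lets us take $t\in\{0,2\}$. After $k$ such steps, $\mu$ has been reduced to the uniform prior on a bipartite graph which is the union of $k-1$ perfect matchings between $k$ tails and $k$ heads.

Now delete the arcs of this graph one by one, matching after matching. Let $D_\ell$ be the deficit of the uniform prior on the last $\ell$ arcs, so that $D_1=0$. For $\ell\ge2$, let $(i,j)$ be the next arc to be deleted and $e_{ij}$ the point mass on it. Let $X$ be the set of the other $\ell-1$ arcs, and $Y\subset X$ the set of those that avoid both $i$ and $j$. If $X$ contains $q$ complete matchings, then $|X\setminus Y|=2q$ and $|Y|\ge\max\{1,q(k-2)\}$. Hence $\chi=|X\setminus Y|/|Y|\le2/(k-2)$.

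Let $\mu_t=te_{ij}+(1-t)\widehat X$ for $0<t<1$. Apply Lemma 4 with $\Gamma_1$ consisting of $j$ and all tails other than $i$, with $p=1$ on these tails, and with $p_i$ chosen to balance the flows. It shows that $e_{ij}-\widehat Y$ is free at $\mu_t$. By Lemma 2,
$$D''(\mu_t;e_{ij}-\widehat X)\ge-\frac{\chi}{1-t}.$$
So $D(\mu_t)+\chi(1-t)\ln(1-t)$ is convex on $[0,1]$, and it vanishes at $t=1$. Therefore $D(\mu_t)\le(1-t)D_{\ell-1}+\chi t$. At $t=1/\ell$ this reads
$$\ell D_\ell\le(\ell-1)D_{\ell-1}+\frac2{k-2},$$
and by induction $D_\ell\le2/(k-2)$ for all $\ell$. ∎

## 5. The exact minimax internal regret

Let $\eta=10^{-36}$, and call a prior on $\mathcal I_N$ *diffuse* if $c_i+d_i\le\eta$ for every asset $i$.

**Theorem 2.** *Every diffuse prior has zero deficit. Consequently:*

*(a) If $N\ge2/\eta$, then $V(\mathcal I_N)=\ln N(N-1)$.*

*(b) Let $b_{ij}$, $i\ne j$, be real numbers such that the prior proportional to $e^{-b_{ij}}$ is diffuse. Some strategy guarantees $R_{(i,j),n}\le b_{ij}$ for all pairs, horizons and markets if and only if $\sum_{i\ne j}e^{-b_{ij}}\le1$.*

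*(c) Let $N\ge2/\eta$. A strategy whose internal regret is at most $\ln N(N-1)$ for all horizons and markets plays the same portfolios as GBH with the uniform prior, until the weights of GBH first cease to be diffuse.*

To prove the first assertion we must use free directions only. Lemma 3 does not let us choose the sign of a move, and unfavorable signs could gather the weight on arcs that share an asset. A prior carried by arcs with a common tail, or with a common head, has no nonzero free direction. We therefore keep control of
$$\sigma(\mu)=\|c+d\|$$
while we simplify the graph.

### 5.1. Reduction to bipartite priors

**Lemma 5.** *Every prior $\mu$ reduces to the bipartite priors $\mu'$ with $\sigma(\mu')\le42\,\sigma(\mu)$.*

*Proof.* We first describe some free directions at an arbitrary prior. Call an asset *mixed* if it is both a head and a tail. Choose one representative in each strongly connected component that has no incoming arc or no outgoing arc. Let $\rho$ join all representatives to one another. Then the graph of $\mu+\varepsilon\rho$ is strongly connected.

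Every non-representative is mixed. A mixed representative shares its component with a non-representative. So the non-representatives make up at least half of the mixed assets.

For a non-representative $v$, stationarity gives $P_v^\varepsilon d_v=\sum_iP_i^\varepsilon\mu_{iv}$. Along a subsequence, the probability vectors $(P_i^\varepsilon\mu_{iv}/(P_v^\varepsilon d_v))_i$ converge to limits $\alpha^v$. Put $\beta^v_j=\mu_{vj}/d_v$. The choice $u^\varepsilon=\sum_vz_ve_v/(P_v^\varepsilon d_v)$ shows that every combination
$$\nu(z)=\sum_vz_v\nu^v,\qquad \nu^v=\sum_i\alpha_i^ve_{iv}-\sum_j\beta_j^ve_{vj},$$
is free. Regarding $c$ and $d$ as linear maps, we have
$$(c+d)(\nu^v)=\alpha^v-\beta^v,\qquad(c-d)(\nu^v)=2e_v-\alpha^v-\beta^v.$$

Consider the quadratic form $F=\|c+d\|^2-\frac34\|c-d\|^2$. On priors, $\sigma^2/4\le F\le\sigma^2$. Let $\mathcal K$ be the set of priors with $F\le\sigma(\mu)^2$. We claim that a terminal point of $\mathcal K$ has at most 48 non-representatives.

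Suppose that it has 49, and restrict $z$ to these. Let $z^1,\dots,z^{48},g$ be an orthonormal basis of $\mathbb R^{49}$ such that the derivative of $F$ vanishes in each direction $\nu(z^l)$. On one hand,
$$\sum_l\|(c+d)(\nu(z^l))\|^2\le\sum_v\|\alpha^v-\beta^v\|^2\le98.$$
On the other hand, the $49\times49$ matrix $L=(\alpha_i^v+\beta_i^v)_{i,v}$ has zero diagonal and Frobenius norm at most 14. Hence
$$\sum_lz^l\cdot(c-d)(\nu(z^l))=96+g\cdot Lg\ge82,$$
and the Cauchy–Schwarz inequality gives $\sum_l\|(c-d)(\nu(z^l))\|^2\ge82^2/48>140$. Thus $\sum_lF(\nu(z^l))<98-105<0$. Some $\nu(z^l)$ is therefore a nonzero free direction along which $F$ decreases on both sides. This proves the claim.

So $\mu$ reduces to priors $\mu''$ with at most 96 mixed assets and $\sigma(\mu'')\le2\sigma(\mu)$. The arcs touching these assets have total weight at most $\sqrt{96}\,\sigma(\mu'')\le20\sigma(\mu)$. Apply Lemma 3 to the polytope of priors obtained from $\mu''$ by redistributing this weight among these arcs. At a point with a mixed asset, some $\nu^v$ is available and stays in the polytope. The terminal points are therefore bipartite. Redistribution increases $\sigma$ by at most twice the weight involved, that is, by at most $40\sigma(\mu)$. ∎

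### 5.2. Reduction to one main arc per tail

Put $\gamma=10^{-4}$. Call a bipartite prior *thin* if there is a set $J$ of heads such that

- the arcs entering $J$ have total weight at most $\gamma$;
- every head outside $J$ has $c_j\le\gamma$;
- every tail has at most one arc leading outside $J$.

**Lemma 6.** *Every bipartite prior $\mu$ with $\sigma(\mu)\le10^{-16}$ reduces to the thin priors.*

*Proof.* We first produce a reserve of tails whose arcs all enter a light set of heads.

Give the assets independent uniform labels in $\{0,1\}^{17}$. The weight of the arcs going from one given label to another has mean $4^{-17}$. Its variance is at most $\sigma(\mu)^2$, because arcs without a common asset are labeled independently. Since $9\cdot64^{17}\sigma(\mu)^2<1$, Chebyshev's inequality and the union bound yield a labeling for which all these weights lie between $\frac234^{-17}$ and $\frac434^{-17}$. Fix such a labeling.

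Start with the set $I$ of all tails and the set $J$ of all heads. We maintain two properties: all arcs leaving $I$ enter $J$, and the pairs in $I\times J$ have their original weights. At step $s=1,\dots,17$, split $I=I_0\cup I_1$ and $J=J_0\cup J_1$ according to the $s$-th bit. Apply Lemma 4 with $\Gamma_1=I_1\cup J_1$ and $p$ constant on each of $I_0$ and $I_1$. It shows that transferring weight proportionally between the blocks $I_0\times J_1$ and $I_1\times J_0$ is free. By Lemma 3 we may assume that one block is emptied. The other is then multiplied by at most 3. If $I_l\times J_{1-l}$ is emptied, continue with $(I_l,J_l)$.

No weight is multiplied twice. We therefore arrive at a prior, still denoted by $\mu$, with $\sigma=\sigma(\mu)\le3\cdot10^{-16}$. The arcs leaving $I$ have total weight at least $\frac234^{-17}>10^{-11}$, and those entering $J$ have total weight at most $2^{-15}$.

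Next consider the quadratic form
$$F=\sum_{j\notin J}c_j^2+\sum_{i\in I}d_i^2-2\sum_{i}\sum_{j\notin J}\mu_{ij}^2.$$
Let $\mathcal K$ be the set of priors that are carried by the arcs of $\mu$, satisfy $F\le\sigma^2$, and have the same values as $\mu$ of $d_i$ and $\mu_{ij}$ for $i\notin I$, $j\in J$. It contains $\mu$. The double sum in $F$ is at most $\sum_{i\notin I}d_i^2\le\sigma^2$, so on $\mathcal K$,
$$\sum_{j\notin J}c_j^2+\sum_{i\in I}d_i^2\le3\sigma^2.\tag{4}$$
Since $\sum_{i\in I}d_i>10^{-11}$ is constant on $\mathcal K$, at least four members of $I$ have $d_i>0$.

Call an arc *outer* if its head is not in $J$. Suppose that a point of $\mathcal K$ has three outer arcs with a common tail. Failing this, suppose that it has two tails with two outer arcs each and four distinct heads. Let $T$ be this set of three or four arcs.

Assign to each $(i,j)\in T$ its own tail $i'\in I$ with $d_{i'}>0$. Apply Lemma 4 with the groups $\{j,i'\}$, with $p_i=1$ and $p_{i'}=\mu_{ij}/d_{i'}$. It shows that we may freely add any amounts $z_{ij}$ to the arcs of $T$, removing each amount proportionally from the arcs leaving the corresponding $i'$. The value of $F$ on this direction is $\|z\|^2+\|z\|^2-2\|z\|^2=0$. The vectors $z$ that sum to zero at each tail of $T$ form a plane, so one of them is nonzero and annuls the derivative of $F$. The point is thus not terminal.

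At a terminal point, then, each tail has at most two outer arcs, and any two tails with two outer arcs share an outer head. If there is such a tail, add its two outer heads to $J$. Every tail now has at most one outer arc, and (4) shows that the prior is thin. ∎

### 5.3. Reduction to a point mass

**Lemma 7.** *Every thin prior has zero deficit.*

*Proof.* A *star* is the set of arcs entering one head outside $J$. Different stars have no asset in common. We proceed in three stages. In each stage some arcs are grouped into *cells*, and each cell is divided into *pieces*. The weight of each cell is then gathered on one of its pieces.

1. There is one cell, the arcs entering $J$. Two of them are in the same piece if their tails belong to the same star, or both to no star. Afterwards at most one star touches this cell, and we add its head to $J$.
2. A cell consists of the arcs from one tail to $J$, and the pieces are single arcs. Afterwards every tail has one arc, and we set $J=\emptyset$.
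3. The cells are the stars, and the pieces are single arcs. Afterwards no two arcs share an asset.

*Merging two pieces.* Let $X_1,X_2$ be pieces of one cell. Let $\alpha_1,\alpha_2$ be convex combinations of normalized stars $\widehat S$, using disjoint sets of stars that do not touch $X_1\cup X_2$. Then
$$\nu=(\widehat X_1-\alpha_1)-(\widehat X_2-\alpha_2)\tag{5}$$
is free. To see this, apply Lemma 4 with $p=1$ on the tails of $X_1\cup X_2$. On the tails of the stars used by $\alpha_l$, choose $p$ so that the flow on these stars is $\mu(X_l)\alpha_l$. For $l=1,2$, the group $\Gamma_l$ consists of

- in stage 1, the tails of $X_l$, the head of their star if there is one, and the heads of $\alpha_l$;
- in stage 2, the head of $X_l$ and the tails of $\alpha_l$;
- in stage 3, the tail of $X_l$ and the heads of $\alpha_l$.

Provided the stars used keep positive weight, Lemma 3 lets us move along (5) until one piece has absorbed the weight of the other.

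*Choice of $\alpha_1$ and $\alpha_2$.* Assume that at the start of a stage all stars and cells weigh at most $3\gamma$, and that the stars weigh at least $1-3\gamma$ in total. Divide the stars into five classes $C_1,\dots,C_5$, each of weight at least $1/6$. Let $w\in\mathbb R^5$ be the current vector of class weights and $w^0$ its initial value.

At each merge, at least three classes do not touch the two pieces. Choose $z\in\mathbb R^5$ supported on three such classes, with zero sum, orthogonal to $w-w^0$, and with $\sum_l|z_l|=2$. Define $\alpha_1$ and $\alpha_2$ as the positive and negative parts of $\sum_lz_l\widehat C_l$. If the pieces weigh $x\le y$, then $\|w-w^0\|^2$ grows by at most $y^2\|z\|^2\le2y^2$, at any point of the segment.

Treat the cells one after another, always merging the two lightest pieces. Consider the sum of the squared weights of the pieces of a cell, plus the square of the smallest weight. Each merge increases it by at least $2xy+y^2-x^2\ge y^2$, and it ends at $2W^2$, where $W$ is the weight of the cell. A cell therefore adds at most $4W^2$ to $\|w-w^0\|^2$.

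As long as $\|w-w^0\|\le1/12$, the weight of every star and every cell is between $1/2$ and $3/2$ times its value at the start of the stage. Consequently
$$\|w-w^0\|^2\le4\cdot\tfrac94\cdot3\gamma=27\gamma<1/144.$$
By induction on the merges, these bounds hold throughout the stage.

After stage 1 the stars weigh at most $1.5\gamma$ each, and the arcs entering $J$ at most $2.5\gamma$ in total. After stage 2 every star weighs at most $2.5\gamma$. The assumption made above therefore holds at the start of all three stages.

*Conclusion.* It remains to treat a prior whose arcs are pairwise disjoint. For two of its arcs $(i,j)$ and $(i',j')$, Lemma 4 with $\Gamma_1=\{j,i'\}$, $p_i=1/\mu_{ij}$ and $p_{i'}=1/\mu_{i'j'}$ shows that $e_{ij}-e_{i'j'}$ is free. In the simplex spanned by these arcs, only the point masses are terminal, and they have zero deficit. ∎

*Proof of Theorem 2.* A diffuse prior has $\sigma^2\le2\eta$, so $42\sigma<10^{-16}$. Lemmas 5, 6 and 7 give $D=0$.

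The uniform prior has $c_i+d_i=2/N$, so (a) follows from (1) and (2).

For (b), let $Z=\sum e^{-b_{ij}}$ and $\mu_{ij}=e^{-b_{ij}}/Z$. If $Z\le1$, use (1). Conversely, if the bounds are achievable then $-b$ is safe. Thus $\mu\cdot b\ge G(\mu)=H(\mu)=\mu\cdot b+\ln Z$, and $Z\le1$.

For (c), suppose that the strategy has agreed with GBH so far and that the current weights $\mu$ of GBH are diffuse. Let $P$ be its next portfolio. Its guarantee makes $\ln\mu+r(P,x)$ safe for every $x$. Hence $H(\mu)=G(\mu)\le H(\mu)-\mu\cdot r(P,x)$ for every $x$. As in the proof of Lemma 1, $P$ is then induced by $\mu$. The induced portfolio is unique because $\mu$ is positive. ∎

*Remark.* Part (b) is consistent with Example 1, because it requires a finite bound for every pair. We do not know the smallest $N\geq 3$ for which (a) holds, and our proofs do not estimate the horizon needed to approach $V(\mathcal I_N)$.

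## 6. Extensions

### 6.1. Arbitrary maps between assets

A map $\phi$ from the assets to themselves acts on portfolios by moving the capital of each asset $i$ to $\phi(i)$. Let $\mathcal F_N$ be the family of all $N^N$ such maps. The corresponding regret is the portfolio version of the swap regret of Blum and Mansour (2007).

**Theorem 3.** *For every $N\ge2$, $\ (N-2)\ln N\le V(\mathcal F_N)\le N\ln N$.*

*Proof.* The upper bound is (1). Let $\mathcal T$ be the set of maps that fix asset $N$ and under which every orbit reaches $N$. These are the trees rooted at $N$, so $|\mathcal T|=N^{N-2}$ by Cayley's formula. By (2) and Lemma 3, it suffices to show that only point masses are terminal among the priors on $\mathcal T$.

Let $\mu$ be terminal. Fix $i\ne N$, and let $\rho$ be the point mass on the map that sends $N$ to $i$ and fixes all other assets. Let $p_v$ be the expected time that the chain of $\mu$, started at $i$, spends at $v$ before reaching $N$. Then $P^\varepsilon=p+e_N/\varepsilon$ is the unique stationary vector of $\mu+\varepsilon\rho$, up to normalization.

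For $v\notin\{i,N\}$, the choice $u^\varepsilon=e_v$ shows that $\nu_\phi=\mu_\phi(\phi(p)-p)_v$ is free. It must vanish, so every $\phi$ in the support of $\mu$ satisfies
$$p_v=\sum_{j:\phi(j)=v}p_j\qquad(v\notin\{i,N\}).$$
Since $p_i>0$, induction from the leaves of $\phi$ shows that $p_v>0$ exactly when $v\ne N$ lies on the orbit of $i$. As $i$ was arbitrary, all maps in the support have the same orbits. The orbits determine the map, since the orbit of $\phi(i)$ is that of $i$ with $i$ removed. Hence $\mu$ is a point mass. ∎

### 6.2. Internal regret and the volume of trade

Stoltz and Lugosi (2005) relate small internal regret to stability, and report that GBH does well under transaction costs. For $N=2$ it never trades. With three or more assets, no strategy can come close to this in the worst case.

Let $P_t'=(P_t\circ x_t)/(P_t\cdot x_t)$ be the portfolio at the close of period $t$, where $\circ$ is the componentwise product. The volume of trade is $T_n=\sum_{t<n}\|P_{t+1}-P_t'\|_1$.

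**Theorem 4.** *Let $N\ge3$. There is $\theta>0$, depending only on $N$ and $M/m$, such that for every deterministic strategy and every $n$, some market satisfies*
$$N\max_{i\ne j}R_{(i,j),n}+T_n\ \ge\ \theta n-1.$$

*Proof.* Let $\phi$ permute the assets $1,2,3$ cyclically and send all others to 1. Let $E$ be the plane of vectors with zero sum supported on $\{1,2,3\}$, and put
$$g(P)=\max\{v\cdot P:\ v\in E,\ \|v\|=1/2\}.$$
For a maximizer $v$, define
$$U=\phi(P)-P+P\circ v-(P\cdot v)P.$$

We claim that $U\ne0$. For $i>3$ we have $U_i=-P_i(1+P\cdot v)$, so we may assume $P=(e_1+e_2+e_3)/3+z$ with $z\in E$. If $z=0$, then $U=v/3$. Otherwise $v=z/(2\|z\|)$. Let $z^\perp\in E$ be orthogonal to $z$ and of the same length. Since $\phi$ rotates $E$ by $120^\circ$,
$$|U\cdot z^\perp|\ge|\phi(z)\cdot z^\perp|-|(z\circ v)\cdot z^\perp|\ge\Big(\frac{\sqrt3}2-\frac12\Big)\|z\|^2>0.$$
This proves the claim. By compactness, $\|U\|$ is bounded away from zero.

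Let the market answer $P_t$ with $x_t=\mathbf 1+hU$, for a small fixed $h>0$. Using $g(P_t')-g(P_t)\ge v\cdot(P_t'-P_t)$ and expanding to first order, we get
$$\sum_ir_{(i,\phi(i))}(P_t,x_t)+g(P_t')-g(P_t)\ge h\|U\|^2-O(h^2)\ge\theta$$
for some $\theta>0$. Sum over $t$, and use $0\le g\le1/2$ and $|g(P)-g(Q)|\le\|P-Q\|_1$. ∎
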